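# Cruise Controllers for Lane-Free Closed Roads and a One-Lane Gridlock Threshold on Long Non-Circular Roads

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a circular lane-free road, known cruise controllers bring any number of vehicles from any collision-free state to steady cruising. We study this problem on other smooth closed roads, for forward-moving vehicles with a common safety distance $L$. For the Euclidean distance and small $L$, every closed road that is not a circular annulus has an open set of configurations of $O(1/L)$ vehicles that no controller can keep moving. On long roads of constant width and fixed non-circular shape, we find the sharp threshold: the smallest fleet for which global cruise control is impossible has $(1+o(1))\ell/L$ vehicles, where $\ell$ is the length of the road. This is one lane's worth of vehicles, whatever the width. Below the threshold, a new smooth decentralized controller solves the problem globally. On the same roads, at every density below close packing and with suitable gains, it fails to converge for at most a fraction $\exp(-cn\ln n)$ of the initial states of $n$ vehicles. At densities between one lane and two lanes fewer than the hexagonal arrangement, no controller can improve the order of this exponent.

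## 1. Introduction

In lane-free traffic, automated vehicles may use the whole surface of the road [13]. Decentralized cruise controllers with global guarantees have been derived from Control Lyapunov Functions (CLFs) for straight roads [5], [6] and for circular ring-roads [14]. For any number of vehicles and any collision-free initial state, they prevent collisions, respect the speed limit and produce convergence to steady cruising.

Theodosis, Karafyllis and Papageorgiou [14] propose to treat every other closed road of constant width by mapping it onto a ring-road. Such a map exists, but it does not preserve the distances between vehicles. This matters because their proof uses the invariance of the potential energy when all vehicles advance together.

Later work on curved roads does not settle the question. The controllers of [7] handle open roads with curved boundaries and guarantee safety, but convergence is proved only for straight corridors. An example there shows two vehicles halting at a symmetric bottleneck and passing after a small perturbation. The controller of [1] forms a single platoon behind a leader, with a fixed acyclic information graph. The ring-road of [8] has a single lane, and [12] concerns circular roundabouts with straight branches.

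This paper determines how much of the ring-road theory survives on other closed roads.

* We construct a smooth decentralized controller for closed roads of constant width that do not pass too close to themselves. It is safe for every fleet, and globally convergent if the vehicles are too few to form an interacting chain around the road (Theorem 1).
* On long non-circular roads of constant width, this restriction is asymptotically sharp. Slightly more than one lane's worth of vehicles can be gridlocked under every controller, although the road has no bottleneck (Theorem 2).
* On these roads, the controller can be tuned to converge from all but a superexponentially small fraction of initial states, at every density below close packing. A lower bound of the same order holds for all controllers in a stated range of densities (Theorem 3).
* Among all smooth closed roads, of constant width or not, only the circular annulus is free of gridlock for small vehicles with the Euclidean distance (Theorem 4).

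Several tools come from earlier work. Repulsive potentials and size functions are used as in [5], [6], [14]. A speed set-point that decreases with the repulsive force, so that their product is bounded above, is taken from [7], and we track it by backstepping [10]. Certifying a jam by contact forces is standard for disk packings [2], [3]. Clogging of a narrowing channel by an arch is familiar from granular flow [15], and sparse packings in which no single disk can move are constructed in [4]. To our knowledge, the closed chain that locks because curvature varies is new, as is the Lyapunov inequality that replaces rotational symmetry.

Section 2 gives the model. Section 3 contains the controller and the main results, and Section 4 compares them with the ring-road case. The proofs are collected in Section 5, and Section 6 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $X\cdot Y$ for the scalar product and $X\times Y$ for the determinant of two planar vectors. Smooth means $C^\infty$. The letters $c,C$ denote positive constants that may change from line to line.

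## 2. Model and Problem Formulation

Let $\gamma$ be a smooth simple closed curve of length $\ell$, parametrized counterclockwise by arclength $x\in\mathbb R/\ell\mathbb Z$. Let $T$ be its tangent, $N$ its left normal and $\kappa$ its curvature, and put $K=\max|\kappa|$. The road of constant width $2a$ consists of the points
$$Z(x,y)=\gamma(x)+yN(x),\qquad |y|<a .$$
We assume that $aK<1$ and that $Z$ is injective for $|y|\le a$. The outer boundary is $y=-a$.

In these coordinates the kinematic bicycle model reads
$$\dot x_i=\frac{v_i\cos s_i}{1-\kappa(x_i)y_i},\qquad \dot y_i=v_i\sin s_i,\qquad \dot s_i=\frac{v_i}{\sigma_i}\tan\delta_i-\kappa(x_i)\dot x_i,\qquad \dot v_i=F_i \tag{2.1}$$
for $i=1,\dots,n$. Here $v_i$ is the speed, $s_i$ the heading relative to $T(x_i)$, and $\sigma_i>0$ the vehicle length. The inputs are the acceleration $F_i$ and the steering angle $\delta_i$.

For a weight $p\ge1$, the distance between vehicles is given by
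$$d_{ij}^2=|Z(x_i,y_i)-Z(x_j,y_j)|^2+(p-1)(y_i-y_j)^2 .$$
It is Euclidean for $p=1$, and on a ring-road it is the distance used in [14].

A configuration of positions is *safe* if all vehicles are in the open road and $d_{ij}>L$ for $i\ne j$. The state space $\Omega$ consists of the states $w=(x,y,s,v)$ with a safe configuration, $|s_i|<\Theta$ and $0<v_i<v_{\max}$, where $\Theta\in(0,\pi/2)$. The set-point $v^*$ satisfies
$$0<v^*<\bar u:=\frac{v_{\max}\cos\Theta}{1+aK}. \tag{2.2}$$

**Problem Statement:** Given $w(0)\in\Omega$, find inputs with the following properties.

(P1) The solution exists and remains in $\Omega$ for all $t\ge0$.

(P2) For every $i$, the quantities $s_i$, $\dot s_i$, $\dot x_i-v^*$ and $\ddot x_i$ tend to zero as $t\to\infty$.

The problem is *globally solvable* if this can be done for every $w(0)\in\Omega$. On a ring-road it is the problem of [14], with angular speed set-point $2\pi v^*/\ell$, and it is globally solvable for every $n$.

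Our negative results concern a much weaker objective. Let $E=T(x)$ be the driving direction at $Z(x,y)$. An *admissible motion* is a locally absolutely continuous path of safe configurations, defined for $t\ge 0$, in which each planar velocity is zero or makes an angle of at most $\Theta$ with $E$. A safe configuration is *gridlocked* if, in every admissible motion starting from it, some vehicle travels only a finite distance. From such a configuration, no inputs achieve both (P1) and (P2), whatever the initial speeds and headings.

These definitions also apply to a *general closed road*. This is the region between two disjoint nested smooth simple closed curves, with the Euclidean distance. Its driving direction $E$ may be any continuous unit vector field on the closure that equals the counterclockwise tangent on both curves.

## 3. Main Results

### 3.1 Preliminaries

For two vehicles on a road of constant width, write
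$$\xi=x_j-x_i\in[-\ell/2,\ell/2],\qquad h=\sqrt p\,(y_j-y_i),\qquad d=d_{ij}.$$
We label each pair so that $\xi\ge0$, and call $j$ the front vehicle.

**Assumption (A).** The constants $\lambda>0$ and $\eta\in(0,L)$ satisfy $K\lambda<\pi/2$ and
$$L+3\eta\le q\lambda,\qquad\text{where } q:=(1-aK)\sqrt{\cos(K\lambda)}.$$
Moreover, $d>L$ for any two points of the closed road with $\xi\ge\lambda$.

Put $\bar q=1+aK$.

**Lemma 1:** *For vehicles at $(x,y)$ and $(x+\xi,\hat y)$ we have $d^2=h^2+\xi^2Q$, where*
$$Q=2\iint_{0<\alpha<\beta<1}\big(1-\kappa(x+\alpha\xi)y\big)\big(1-\kappa(x+\beta\xi)\hat y\big)\,T(x+\alpha\xi)\cdot T(x+\beta\xi)\,d\alpha\,d\beta . \tag{3.1}$$
*The quantities $a^+=\frac12\partial_{x_j}d^2$ and $a^-=-\frac12\partial_{x_i}d^2$ are positive for $0<K\xi<\pi/2$. For $0<\xi\le\lambda$,*
$$q^2\le Q\le\bar q^{\,2},\qquad q^2\xi\le a^\pm\le \bar q^{\,2}\xi,\qquad \frac{a^-}{a^+}=1-\frac{\xi^2\,\partial_xQ}{2a^+}\le e^{\Gamma\xi}, \tag{3.2}$$
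*where $\Gamma=\max|\partial_xQ|/(2q^2)$, the maximum being over all $x$, $0\le\xi\le\lambda$ and $|y|,|\hat y|\le a$.*

In a safe configuration, a coordinate rectangle with sides $L/(2\bar q)$ and $L/(2\sqrt p)$ therefore contains at most one vehicle. Hence at most
$$m_0=\lceil 4\bar q\lambda/L\rceil\,\lceil 4a\sqrt p/L\rceil$$
vehicles are within longitudinal distance $\lambda$ of any cross-section.

### 3.2 The Cruise Controller

Fix two smooth non-increasing functions:

* $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, with $|\chi'|\le2$;
* $b:(0,\infty)\to[0,\infty)$, equal to $0$ on $[1,\infty)$, with $b(0^+)=+\infty$.

For a pair with $0\le\xi<\lambda$, define
$$D=\sqrt{h^2+q^2\xi^2},\qquad \rho=\frac{Lq\xi}{\sqrt{L^2-h^2}},\qquad \tilde\rho=\frac{L\xi\sqrt Q}{\sqrt{L^2-h^2}},$$
with $\rho=\tilde\rho=\infty$ when $|h|\ge L$. We have $\rho\le\tilde\rho$. For $|h|<L$, the condition $d>L$ is equivalent to $\tilde\rho>L$.

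Let $\varepsilon\in(0,\eta/2)$ and $A=2q^{-1}e^{\Gamma\ell}(1+m_0^2/\eta)$. The pair potential is
$$V_{ij}=\chi\Big(\frac{D-L}{\eta}\Big)+A\int_\rho^\infty\chi\Big(\frac{r-L}{\varepsilon}\Big)dr+b\Big(\frac{\tilde\rho-L}{\varepsilon}\Big)+b\Big(\frac{\xi^2+(|h|-L)^2}{\varepsilon^2}\Big) \tag{3.3}$$
for $\xi<\lambda$, and $V_{ij}=0$ otherwise.

The first term counts nearby pairs, and the last two prevent collisions. Only the third term changes when both vehicles advance by the same amount. The second term supplies a large longitudinal force whenever the third is present.

The potential energy and its gradient are
$$\Pi=\sum_{\text{pairs}}V_{ij}+\sum_i\Big[b\Big(\frac{a-y_i}{\varepsilon}\Big)+b\Big(\frac{a+y_i}{\varepsilon}\Big)\Big],\qquad g_i=(g_i^x,g_i^y)=(\partial_{x_i}\Pi,\partial_{y_i}\Pi).$$
Choose gains $\mu_1\ge n\bar u/(\bar u-v^*)$ and $\mu_2>0$. Define desired headings and speeds by
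$$u(g)=\frac{\bar u\,v^*}{v^*+(\bar u-v^*)e^{\mu_1g}},\qquad s_i^d=-\Theta\tanh g_i^y,\qquad v_i^d=\frac{(1-\kappa(x_i)y_i)\,u(g_i^x)}{\cos s_i^d}.$$
The function $u$ is strictly decreasing with $u(0)=v^*$, and $v_i^d\in(0,v_{\max})$ by (2.2).

**Lemma 2:** *Under (A), $\Pi$ is smooth on the set of safe configurations and has compact sublevel sets. Everywhere, $\sum_i g_i^xu(g_i^x)\le v^*$. If $n\lambda<\ell$ or $\Pi<\ell/\lambda$, then*
$$\sum_i g_i^x\,u(g_i^x)\le0, \tag{3.4}$$
*with equality only if all $g_i^x$ vanish.*

Use the velocity coordinates
$$\zeta_i=\Big(\ln\frac{v_i}{v_{\max}-v_i},\ \operatorname{artanh}\frac{s_i}{\Theta}\Big)\in\mathbb R^2,$$
and let $\zeta_i^d$ correspond to $(v_i^d,s_i^d)$. Write the first two equations of (2.1) as $(\dot x_i,\dot y_i)=\Psi(x_i,y_i,\zeta_i)$, and put
$$e_i=\zeta_i-\zeta_i^d,\qquad J_i=\int_0^1\partial_\zeta\Psi(x_i,y_i,\zeta_i^d+re_i)\,dr .$$
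The CLF is
$$H=\Pi+\frac\varepsilon2\sum_i|e_i|^2,$$
and the controller is
$$\begin{gathered}(U_{i,1},U_{i,2})=\dot\zeta_i^d-\mu_2e_i-\varepsilon^{-1}J_i^{\top}g_i,\\
F_i=\frac{v_i(v_{\max}-v_i)}{v_{\max}}\,U_{i,1},\qquad
\delta_i=\arctan\Big[\frac{\sigma_i}{v_i}\Big(\frac{\Theta^2-s_i^2}{\Theta}\,U_{i,2}+\kappa(x_i)\dot x_i\Big)\Big].\end{gathered} \tag{3.5}$$
It gives $\dot\zeta_i=(U_{i,1},U_{i,2})$.

Since $\zeta_i^d$ depends only on positions, (3.5) is a smooth static feedback on $\Omega$. Call a pair *close* if $\xi<\lambda$ and $D\le L+2\eta$. In real time, each vehicle needs its own state, the local shape of the road, and the states of the vehicles close to it. The gains are fixed in advance from the road and an upper bound on $n$.

### 3.3 Statements of Main Results

Let $\mathcal N(w)$ be the number of close pairs, and put $B=1+AL(1-q/\bar q)$.

**Theorem 1:** *Consider a road of constant width satisfying (A), with the controller (3.5).*

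*(a) Property (P1) holds for every $n$ and every $w(0)\in\Omega$.*

*(b) If $n\lambda<\ell$, then (P2) holds for every $w(0)\in\Omega$.*

*(c) For every $n$, (P2) holds if $H(w(0))<\ell/\lambda$. If $\Omega_0\subset\Omega$ is compact and $B\mathcal N<\ell/\lambda$ on $\Omega_0$, this condition holds throughout $\Omega_0$ for all sufficiently small $\varepsilon$.*

By *long roads* we mean the following family. Fix a smooth simple closed curve $\gamma_0$ and constants $a,L,p,\Theta,v_{\max}$ and $v^*\in(0,v_{\max}\cos\Theta)$. Take $\gamma(x)=R\gamma_0(x/R)$ and let $R\to\infty$. In the controller we use
$$\eta=R^{-1/2},\qquad\lambda=L+4\eta .$$

**Theorem 2:** *Consider long roads for which $\gamma_0$ is not a circle. For every $\theta>0$ and all sufficiently large $R$:*

*(a) If $n\le(1-\theta)\ell/L$, the controller (3.5) achieves (P1) and (P2) from every state in $\Omega$.*

*(b) For some $n\le(1+\theta)\ell/L$, there is a non-empty open set of gridlocked configurations.*

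*Hence the smallest $n$ for which the problem is not globally solvable is $(1+o(1))\,\ell/L$.*

We measure density in lanes, that is, in vehicles per length $L$ of road. Let $\nu_{\max}$ be the close-packing density, defined as the supremum of the densities of periodic safe configurations on the straight road $\mathbb R\times(-a,a)$. The hexagonal arrangement has
$$M=\Big\lceil\frac{4a\sqrt p}{\sqrt3\,L}\Big\rceil$$
rows, so $\nu_{\max}\ge M$. Fractions of $\Omega$ refer to Lebesgue measure in $(x,y,s,v)$.

**Theorem 3:** *Consider long roads with $n=\lfloor\nu\ell/L\rfloor$ vehicles, where $\nu>0$ is fixed. There are $c,C>0$ such that, for all sufficiently large $R$:*

*(a) If $\nu<\nu_{\max}$ and $\varepsilon$ is sufficiently small (depending on $R$), the controller (3.5) achieves (P1) on all of $\Omega$, and (P2) outside a fraction at most $\exp(-cn\ln n)$ of $\Omega$.*

*(b) If $\gamma_0$ is not a circle and $1<\nu<M-2$, a fraction at least $\exp(-Cn\ln n)$ of $\Omega$ is gridlocked.*

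**Theorem 4:** *Let $\Theta\in(0,\pi/2)$, and consider a general closed road that is not bounded by two concentric circles. There are $C,L_0>0$ such that, for every $L<L_0$, some fleet of $n\le C/L$ vehicles has a non-empty open set of gridlocked configurations.*

**Remark:** (i) On a circular annulus with the tangential driving direction, rigid rotation is always admissible. Theorem 4 therefore characterizes the shape of the ring-road.

(ii) The gridlocks of Theorem 4 have vanishing density, since the road has room for a number of vehicles of order $1/L^2$.

(iii) The negative results allow centralized, discontinuous and unbounded inputs. In the positive results, as in [14], no input bound is prescribed. The gains needed in Theorem 3(a) grow with $R$, and we do not estimate the required $\varepsilon$.

## 4. Differences with the Ring-Road Case

**D1.** *Symmetry.* On a ring-road $\partial_xQ=0$, so $a^-=a^+$. Two vehicles in contact that keep their lateral positions can advance at the same rate. On other roads, the front vehicle must advance at least $a^-/a^+$ times as fast as the rear one. If the product of these ratios around a closed chain exceeds one, each vehicle must outrun itself. Our constructions also ensure that steering cannot release the chain.

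**D2.** *Change of coordinates.* One can restore the symmetry by requiring $D>L$ in place of $d>L$. This discards a safe state as soon as one pair has $D\le L<d$. On long roads, Theorem 1(c) tolerates $(1-o(1))\ell/L$ such pairs. Theorem 2 shows that no change of coordinates can transfer the global guarantee of [14] for all fleets.

**D3.** *Steady speeds.* Steady cruising means $v_i=v^*(1-\kappa(x_i)y_i)$. Speeds vary along a non-circular road, which is why (P2) requires $\ddot x_i\to0$ rather than $F_i\to0$. On a ring-road the two forms of (P2) are equivalent.

Two features are shared with the ring-road.

**S1.** *Safety.* Property (P1) holds globally for every fleet, even from gridlocked configurations.

**S2.** *Convergence.* The convergence is asymptotic, and we do not claim that the relative positions have limits.

## 5. Proofs

**Proof of Lemma 1:** We have $\partial_xZ=(1-\kappa y)T$, and $Z(x+\xi,\hat y)-Z(x+\xi,y)$ is orthogonal to $T(x+\xi)$. Hence
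$$a^+=\big(1-\kappa(x+\xi)\hat y\big)\int_x^{x+\xi}\big(1-\kappa(r)y\big)\,T(r)\cdot T(x+\xi)\,dr,$$
and a symmetric formula holds for $a^-$. Integration in $\xi$, starting from $d^2=h^2$ at $\xi=0$, gives (3.1). Positivity and the bounds on $Q$ and $a^\pm$ follow from $T(r)\cdot T(\hat r)\ge\cos(K|r-\hat r|)$ in the stated range. Finally, $a^+-a^-=\xi^2\partial_xQ/2$, which gives the last relation in (3.2). ◁

**Proof of Lemma 2:** If $\rho<L+2\varepsilon$, then
$$D^2<h^2+(1+2\varepsilon/L)^2(L^2-h^2)\le(L+2\varepsilon)^2 .$$
If the fourth term of (3.3) is non-zero, then $D<L+\varepsilon$ and $h\neq0$. Thus the last three terms vanish for $D\ge L+2\varepsilon$. All four vanish for $D\ge L+2\eta$, and in particular near $\xi=\lambda$.

The second and third terms vanish near any safe pair with $|h|\ge L$. This includes all safe pairs with $\xi=0$, and the other two terms are even in $\xi$. Hence $\Pi$ is smooth.

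Suppose that a pair approaches a position with $d=L$. By (A), the limit has $\xi<\lambda$. Either $|h|<L$ there and $\tilde\rho\to L$, or $(\xi,|h|)\to(0,L)$. In both cases $V_{ij}\to\infty$. Since $\Pi$ also blows up at the road boundaries, its sublevel sets are compact.

For $g\ge0$ we have
$$gu(g)\le\frac{\bar uv^*}{\bar u-v^*}\,ge^{-\mu_1g}\le\frac{v^*}{n},$$
and for $g<0$ we have $gu(g)\le v^*g$. Therefore
$$\sum_ig_i^xu(g_i^x)\le v^*+v^*\sum_{g_i^x<0}g_i^x\le v^*. \tag{5.1}$$

It remains to prove (3.4). For a pair with rear vehicle $i$ and front vehicle $j$, put $f^-=\partial_{x_i}V_{ij}$ and $f^+=-\partial_{x_j}V_{ij}$. Both vanish if $\xi=0$. For fixed $h$, the first, second and fourth terms of (3.3) are non-increasing functions of $\xi$, and the third is a non-increasing function of $d^2$. By (3.2),
$$0\le f^-\le e^{\Gamma\xi}f^+ . \tag{5.2}$$

Call a pair *active* if $\xi<\lambda$ and $\tilde\rho<L+\varepsilon$. If no pair is active, then $f^-=f^+$ for all pairs, so $\sum_ig_i^x=0$. In that case
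$$\sum_i g_i^xu(g_i^x)=\sum_ig_i^x\big(u(g_i^x)-u(0)\big),$$
and the claim follows from the strict monotonicity of $u$.

Suppose now that a pair $(i_0,j_0)$ is active. It has $\xi>0$ and $\rho<L+\varepsilon$, so the second term of (3.3) gives $f^+\ge qA$.

Consider the arcs $[x_i,x_j]$ of the pairs with $\xi<\lambda$ and $D\le L+\eta$. They do not cover $\mathbb R/\ell\mathbb Z$. If $n\lambda<\ell$, this holds because they lie in the $n$ arcs $[x_i,x_i+\lambda]$. If $\Pi<\ell/\lambda$, it holds because each such pair contributes at least $1$ to $\Pi$.

Choose $x^*$ outside these arcs and different from all $x_i$. Take representatives $x_i\in(x^*-\ell,x^*)$, and define
$$\omega_i=e^{\Gamma(x_i-x^*)}\ \text{ if }x_i\ge x_{j_0},\qquad \omega_i=0\ \text{ otherwise}.$$
Then $\sum_i\omega_ig_i^x=\sum_{\text{pairs}}(\omega_if^--\omega_jf^+)$. The pairs with $\xi<\lambda$ contribute as follows.

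* A pair whose arc avoids $x^*$ contributes at most $0$, by (5.2).
* The pair $(i_0,j_0)$ is of this kind and has $\omega_{i_0}=0$. It contributes at most $-qAe^{-\Gamma\ell}$.
* At most $m_0^2$ pairs have arcs containing $x^*$. They have $D>L+\eta$, so only the first term of (3.3) is present. Each contributes at most $2/\eta$.

By the choice of $A$, we obtain $\sum_i\omega_ig_i^x\le-2$. Since $0\le\omega_i\le1$, the negative $g_i^x$ sum to at most $-2$. Now (5.1) gives $\sum_ig_i^xu(g_i^x)\le-v^*<0$. ◁

**Proof of Theorem 1:** On a sublevel set of $H$, the positions lie in a compact set by Lemma 2. Hence the $\zeta_i^d$ are bounded there, and so are the $\zeta_i$. Thus the sublevel sets of $H$ are compact in $\Omega$.

We have $(\dot x_i,\dot y_i)=(u(g_i^x),\,v_i^d\sin s_i^d)+J_ie_i$. With (3.5), this gives
$$\dot H=\sum_ig_i^xu(g_i^x)-\sum_iv_i^d\,g_i^y\sin(\Theta\tanh g_i^y)-\varepsilon\mu_2\sum_i|e_i|^2 . \tag{5.3}$$
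In particular $\dot H\le v^*$. On every bounded time interval the solution stays in a compact subset of $\Omega$, which proves (a).

Suppose that $n\lambda<\ell$ or $H(w(0))<\ell/\lambda$. By Lemma 2, all three terms of (5.3) are non-positive on the compact set $\{H\le H(w(0))\}$ and near it. This set is therefore positively invariant. On it, $\dot H=0$ forces $g_i=e_i=0$, and hence $s_i=0$ and $\dot x_i=v^*$, for all $i$.

By LaSalle's invariance principle [9], these equalities hold on the limit set of the solution. Since the limit set is invariant, $\dot s_i=\ddot x_i=0$ there as well. All four quantities in (P2) are continuous functions of the closed-loop state, so (P2) follows. This proves (b) and the first assertion of (c).

On a compact set $\Omega_0$, the vehicles stay away from the boundaries, $\tilde\rho\ge d$ stays away from $L$, and $(\xi,|h|)$ stays away from $(0,L)$. For small $\varepsilon$, all terms containing $b$ therefore vanish near $\Omega_0$. Since $\rho>Lq/\bar q$, each close pair has $V_{ij}\le B+2A\varepsilon$. All other pairs have $V_{ij}=0$.

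Where $\rho\le L+\eta$, we have $L^2-h^2\ge c\xi^2$. Thus $L^2-h^2$ is bounded below there, because $(\xi,|h|)$ stays away from $(0,L)$. It follows that $g_i$, and hence $e_i$, is bounded on $\Omega_0$ uniformly for small $\varepsilon$. Therefore $H\le B\mathcal N+O(\varepsilon)$ on $\Omega_0$. Since $\mathcal N$ takes finitely many values, (c) follows. ◁

The next lemma turns a first-order obstruction into an open set of gridlocks. Positions $z_i$ may be written in Cartesian or in road coordinates.

**Lemma 3:** *Let $\Phi$ be a $C^1$ function on $\mathcal U=\{\max_{i}|z_i-z_i^0|<r\}$ that is positive at every safe configuration in $\mathcal U$. Suppose that $\dot\Phi\le-c\sum_i|\dot z_i|$ along admissible motions while they are in $\mathcal U$. Then every safe configuration with $\max_i|z_i-z_i^0|<r/2$ and $\Phi<cr/2$ is gridlocked. So is every safe configuration obtained from it by adding vehicles.*

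**Proof:** While the motion remains in $\mathcal U$, integration gives $\sum_i\int|\dot z_i|\,dt\le\Phi(z(0))/c<r/2$. The motion therefore never leaves $\mathcal U$, and this bound holds for all time. Additional vehicles only add constraints. ◁

On long roads, $\kappa=O(R^{-1})$, $\kappa'=O(R^{-2})$ and $\kappa''=O(R^{-3})$. By (3.1), $Q-1$ and its derivatives are $O(R^{-1})$ for bounded $\xi$, and
$$\partial_xQ=-(y+\hat y)\kappa'(x)+O(R^{-3}). \tag{5.4}$$
Both $q$ and $\bar q$ equal $1+O(R^{-1})$, so (2.2) and $L+3\eta\le q\lambda$ hold for large $R$.

For $\lambda\le\xi\le1/K$, Lemma 1 shows that $d$ increases with $\xi$, so $d\ge q\lambda>L$. For $\xi\ge1/K$ we have $d\ge cR$, since $\gamma_0$ is simple. Thus (A) holds for large $R$. Moreover,
$$\Gamma\ell=O(R^{-1}),\qquad m_0=O(1),\qquad A=O(R^{1/2}),\qquad B=1+O(R^{-1/2}). \tag{5.5}$$

**Lemma 4:** *Consider long roads with $\gamma_0$ not a circle. Let $\theta\in(0,1/20]$ satisfy $8\theta\sqrt p\tan\Theta\le1$. For large $R$ there are points $(x_i,y_i)$, $0\le i\le k$, with $(x_k,y_k)=(x_0+\ell,y_0)$, such that*
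$$\sqrt p\,|y_{i+1}-y_i|\le\theta L,\qquad \frac{L}{1+\theta}\le x_{i+1}-x_i\le L+o(1).$$
*Within distance $o(1)$ of these $k$ points there are open coordinate squares of side $R^{-7}$ such that every configuration with one vehicle in each square is safe and gridlocked.*

**Proof:** The chain will follow the outer boundary along an arc over which the curvature drops, and zigzag between the boundaries elsewhere.

*Step 1: links.* For $|h|\le L/2$, let $S(x,y,\hat y)$ be the unique abscissa in $(x,x+\lambda)$ at which a vehicle with lateral position $\hat y$ has distance $L$ from $(x,y)$. Denote the partial derivatives of $S$ by $S_1,S_2,S_3$. The implicit function theorem gives
$$S=x+\sqrt{L^2-h^2}+O(R^{-1}),$$
where the error is uniform in $x$ and has first and second derivatives of the same order. Since $S_1=a^-/a^+$, equations (3.2) and (5.4) give
$$\ln S_1=\tfrac12(S-x)(y+\hat y)\kappa'(x)+O(R^{-3}). \tag{5.6}$$

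A *boundary link* has $y=\hat y=-a$. It advances $x$ by $L+O(R^{-1})$, and
$$\ln S_1=a\big(\kappa(x)-\kappa(S)\big)+O(R^{-3}). \tag{5.7}$$

*Step 2: crossings.* Fix an integer $m\ge2$ with $2a\sqrt p<m\theta L$. Error terms may depend on $m$. A *crossing* consists of $m$ links $x_{i+1}=S(x_i,y_i,y_{i+1})$ from $y_0=\mp a$ to $y_m=\pm a$.

As a function of $y_1,\dots,y_{m-1}$, its advance $x_m-x_0$ is within $O(R^{-1})$, in the $C^2$ norm, of
$$\sum_i\sqrt{L^2-p(y_{i+1}-y_i)^2}.$$
This sum has a non-degenerate maximum at equally spaced $y_i$. Hence the advance has a unique nearby critical point. It depends smoothly on $x_0$ and is within $O(R^{-1})$ of equal spacing. We always use this critical point.

Writing $S^i$ for $S$ evaluated on link $i$, criticality means
$$S_1^iS_3^{i-1}+S_2^i=0,\qquad 0<i<m. \tag{5.8}$$
It also implies $dx_m/dx_0=\prod_iS_1^i$. For equal spacing, $\sum_i(y_i+y_{i+1})=0$. Thus (5.6) yields
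$$\ln\frac{dx_m}{dx_0}=O(R^{-3}). \tag{5.9}$$
The advance of a crossing is $mL-\Delta+O(R^{-1})$, where
$$\Delta=mL-\sqrt{m^2L^2-4pa^2}>0$$
tends to zero as $m\to\infty$.

*Step 3: closing the chain.* The curvature $\kappa_0$ of $\gamma_0$ is non-constant and has a positive maximum. So there is an arc $[\alpha,\beta]$, shorter than $\gamma_0$, on which $\kappa_0>0$ and for which $\kappa_0(\alpha)>\kappa_0(\beta)$. Choose $r_1,c_0>0$ such that $\kappa_0>0$ on $[\alpha,\beta+2r_1]$ and
$$a\big(\kappa_0(\hat\alpha)-\kappa_0(\hat\beta)\big)\ge2c_0\quad\text{whenever }|\hat\alpha-\alpha|,\ |\hat\beta-\beta|\le2r_1 .$$
Then take $m$ so large that also $3\Delta<c_0r_1$.

Start from $(x_0,-a)$ with $x_0\in I=[R\alpha,R(\alpha+r_1)]$. Take $k_1=R(\beta-\alpha)/L+O(1)$ boundary links, followed by $k_2=O(R)$ pairs of crossings. Put $k=k_1+2mk_2$ and
$$G(x_0)=x_k-x_0-\ell,\qquad \Lambda=\prod_{i<k}S_1^i .$$
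The boundary links end at $x_0+R(\beta-\alpha)+O(1)$. Summing (5.7) and (5.9) gives $\ln\Lambda\ge2c_0/R-O(R^{-2})$. Therefore
$$G'=\Lambda-1\ge c_0/R\quad\text{on }I. \tag{5.10}$$

First take $k_1=\lfloor R(\beta-\alpha)/L\rfloor$ and the least $k_2$ for which $G(R\alpha)\ge0$. Then $G(R\alpha)=O(1)$. Replace the last $2m$ boundary links by a pair of crossings. This moves the starting point of the remaining crossings back by $2\Delta+O(R^{-1})$. By (5.9), it lowers $G(R\alpha)$ by $2\Delta+O(R^{-1})$.

After a bounded number of such replacements, $-3\Delta<G(R\alpha)<0$. By (5.10), $G$ has a zero in $I$, and we fix the corresponding closed chain. It satisfies the stated bounds on the links. Non-consecutive vehicles have longitudinal separation greater than $3L/2>\lambda$, so only consecutive vehicles are in contact.

*Step 4: the obstruction.* Define $\tau$ by $(1+\tau)^k=\Lambda$. By (5.6), $\sum_i|\ln S_1^i|=O(R^{-1})$. Together with (5.10), this gives $cR^{-2}\le\tau\le CR^{-2}$. The recursions
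$$f_iS_1^i=(1+\tau)f_{i-1},\qquad (1+\tau)\omega_{i+1}=S_1^i\omega_i,\qquad f_0=\omega_0=1,$$
define $k$-periodic sequences, all of whose terms are $1+O(R^{-1})$. Near the chain, set
$$\Phi=\sum_{i<k}f_i\big(x_{i+1}-S(x_i,y_i,y_{i+1})\big)+\sum_{i\text{ on a boundary}}\psi_i\,(a-|y_i|),$$
with $(x_k,y_k)=(x_0+\ell,y_0)$. The constants $\psi_i$ are chosen so that $\partial_{y_i}\Phi=0$ at the chain.

We claim that $\psi_i\ge0$. It suffices to check that moving a boundary vehicle into the road increases the advance of both adjacent links. For a crossing link this holds because $|h|$ decreases. For a boundary link it holds because $h=0$ and $\kappa>0$, so that $Q$ decreases, by (3.1). Hence $\Phi>0$ at all nearby safe configurations.

At the chain, $\Phi=0$ and $\partial_{x_i}\Phi=-\tau f_{i-1}$. At interior vehicles of crossings, (5.8) gives
$$\partial_{y_i}\Phi=\tau f_{i-1}S_3^{i-1},\qquad |S_3^{i-1}|\le2\theta\sqrt p .$$
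Admissible velocities satisfy $|\dot y_i|\le2\dot x_i\tan\Theta$. By the choice of $\theta$, at the chain,
$$\dot x_i\,\partial_{x_i}\Phi+\dot y_i\,\partial_{y_i}\Phi\le-\tfrac12\tau f_{i-1}\dot x_i\le-cR^{-2}|(\dot x_i,\dot y_i)| .$$
Each partial derivative of $\Phi$ involves at most three vehicles and has a Lipschitz constant independent of $R$. So the final bound persists, with a smaller $c$, when every vehicle is displaced by at most a small multiple of $R^{-2}$. By Lemma 3, every safe configuration with displacements $o(R^{-2})$ and $\Phi=o(R^{-4})$ is gridlocked.

*Step 5: opening the contacts.* Replace $x_i$ by $x_i-R^{-4}\omega_i$. The gap $x_{i+1}-S$ becomes
$$R^{-4}\tau\omega_{i+1}+O(R^{-8})\ge cR^{-6}.$$
Next move the boundary vehicles into the road by a sufficiently small multiple of $R^{-6}$. All gaps and boundary distances are then at least $cR^{-6}$. Hence all configurations in the squares of side $R^{-7}$ around these positions are safe.

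Their displacements are $O(R^{-4})$, and the $2k=O(R)$ partial derivatives of $\Phi$ are $O(R^{-2})$ in this region. Thus $\Phi=O(R^{-5})$, and these configurations are gridlocked. ◁

**Proof of Theorem 2:** Assumption (A) holds for large $R$, and $\lambda\to L$. So (a) follows from Theorem 1(a),(b). Part (b) follows from Lemma 4, after decreasing $\theta$ if necessary. ◁

**Proof of Theorem 3:** Here $n$, $\ell$ and $R$ are comparable. Speeds and headings range over a product of intervals independent of the positions, so we first compare volumes of configurations.

(a) Take a periodic safe configuration of the straight road with density greater than $\nu$. For large $R$ it has $n$ points with $x\in[0,\ell-2L]$. By periodicity, its safety margins are bounded below. Since $q\to1$, there are disjoint squares of fixed size around these points such that every choice of one point per square is safe on the curved road. Counting labelings, the safe configurations have volume at least
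$$n!\,c^n\ge(c\ell)^n . \tag{5.11}$$

Suppose that $\mathcal N\ge\ell/(2L)$. Each vehicle belongs to at most $m_0$ close pairs. Hence at least $j=\lceil\ell/(2Lm_0)\rceil$ vehicles are close to a vehicle of lower index. Given that partner, such a vehicle lies in the elliptical annulus $Lq/\bar q<D\le L+2\eta$, which has area $O(R^{-1/2})$.

Choose the $j$ indices and integrate over the positions one at a time, from the highest index down. These configurations have volume at most
$$2^n(2a\ell)^{n-j}\big(CnR^{-1/2}\big)^j\le(C\ell)^nR^{-j/2}.$$
(If $j>n$, there are none.) By (5.11), they form a fraction at most $C^nR^{-j/2}\le\exp(-cn\ln n)$ of all safe configurations.

On the rest of $\Omega$, (5.5) gives $B\mathcal N<\ell/\lambda$. By inner regularity of Lebesgue measure, this remaining set has a compact subset that omits a further fraction at most $\exp(-n\ln n)$ of $\Omega$. Theorem 1(a),(c) completes the proof of (a).

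(b) Use Lemma 4 with $1+\theta<\nu$, so that $(1-o(1))\ell/L\le k\le n$. Choose $L'\in(L,1.1L)$ with
$$1+(M-3)L/L'>\nu .$$
Over $x\in[0,\ell-2L]$, place $M$ rows of points inside the road. The points have longitudinal spacing $L'$, and alternate rows are shifted by $L'/2$. The rows have a spacing slightly greater than $\sqrt3L/2$ in the variable $\sqrt p\,y$. Divide this range of $x$ into cells of length $L'$, each containing $M$ points.

For the chain vehicles within longitudinal distance $2L$ of a cell, $\sqrt p\,y$ varies by at most $6\theta L$. Delete the points of that cell whose value of $\sqrt p\,y$ is within $1.1L$ of one of these values. The deleted values lie in an interval of length at most $2.5L<3\sqrt3L/2$. So at most three points are deleted from each cell.

At least $(M-3)\ell/L'-O(1)\ge n-k$ points remain. Put the other $n-k$ vehicles in small squares of fixed size around such points. All resulting configurations are safe and gridlocked. They form a fraction at least
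$$R^{-14k}c^n(2a\ell)^{-n}\ge\exp(-Cn\ln n)$$
of all safe configurations. ◁

For Theorem 4 we use Cartesian coordinates. Define the open convex cone
$$\mathcal C(z)=\{X: X\cdot E(z)>|X|\sin\Theta\}.$$
Its elements have positive scalar product with every non-zero admissible velocity at $z$.

Consider an open or closed chain of points $z_i$ in the closed road. Suppose that consecutive points are at distance $L$ and all other distances exceed $L$. Assign to each link a *force* $X_i=f_i(z_{i+1}-z_i)/L$ with $f_i>0$, and take the missing forces at the ends of an open chain to be zero. The *load* at $z_i$ is
$$X_i-X_{i-1}-\psi_i\mathbf n_i .$$
At boundary points, $\mathbf n_i$ is the unit normal pointing into the road and $\psi_i\ge0$ may be chosen freely. Elsewhere $\psi_i=0$.

The load equals $-\nabla_{z_i}\Phi$, where
$$\Phi=\sum_if_i(|z_{i+1}-z_i|-L)+\sum_i\psi_i\operatorname{dist}(z_i)$$
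and $\operatorname{dist}$ is the signed distance to the boundary, positive in the road. Continuity and Lemma 3 give the following criterion.

(G) *If every load lies in $\mathcal C(z_i)$, then all safe configurations sufficiently near the chain are gridlocked.*

A *strut* is a segment whose interior lies in the road and whose ends meet the boundary transversally.

**Lemma 5:** *Let $[P,\hat P]$ be a strut with unit direction $o$, and let $P_L\to P$ and $\hat P_L\to\hat P$ be boundary points as $L\to0$. For small $L$ there is a chain from $P_L$ to $\hat P_L$, with all other points inside the road, whose forces satisfy $\max_i|X_i-o|\to0$ and whose interior loads lie in $\mathcal C(z_i)$. For fixed $L$, the chain can be deformed continuously to accommodate any sufficiently small change of its end points and common link length.*

**Proof:** Choose a vector $Y$, not parallel to $o$, in the cone at the midpoint of the strut. Let $j$ be the least integer with $2jL>|\hat P_L-P_L|$. Join the end points by two straight legs of $j$ links each, with points $z_i^0$. The directions $o_1\neq o_2$ of the legs tend to $o$.

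Put the apex on the side for which
$$r_0=\frac{o_1\times o_2}{o_2\times Y}>0 .$$
Then $r_0\to0$, and $o_1+r_0Y$ is a positive multiple of $o_2$. For parameters $\varphi,r,\mu$ and $0\le i<2j$, define
$$X_i=(\cos\varphi,\sin\varphi)+rY\,\mathbf 1_{i\ge j}+\mu\sum_{l=1}^{i}E(z_l^0),\qquad z_0=P_L,\qquad z_{i+1}=z_i+L\frac{X_i}{|X_i|}.$$
For $(\cos\varphi,\sin\varphi)=o_1$, $r=r_0$ and $\mu=0$, this is the two-leg chain.

At these values, the map $(\varphi,r)\mapsto z_{2j}$ has an invertible derivative. Indeed, $(\varphi,r)$ are local coordinates for the two leg directions, because $Y$ is not parallel to $o_2$, and the legs are not parallel to each other. By the implicit function theorem, we can keep $z_{2j}=\hat P_L$ for small $\mu>0$. The same theorem then gives the asserted deformations.

The interior loads are $\mu E(z_i^0)+rY\mathbf 1_{i=j}$. They lie in the required cones when $L$, and then $\mu$, are small. Taking $\mu$ small enough also gives $X_i\to o$ uniformly. Together with transversality, this places all interior points in the road and keeps non-consecutive points more than $L$ apart. ◁

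**Proof of Theorem 4:** For $P$ on the outer boundary, let $W(P)$ be its distance from the inner boundary, and let $W_0=\min W$. A segment of length $W_0$ joining the two boundaries is normal to both and is a strut.

*Case 1: $W$ is not constant.* Parametrize the outer and inner boundaries by counterclockwise arclength as $P(\alpha)$ and $\hat P(\beta)$. Put $G(\alpha,\beta)=|P(\alpha)-\hat P(\beta)|^2/2$. At any minimum of $G$, the Hessian is positive semidefinite and $|G_{\alpha\beta}|=1$. Hence $G_{\beta\beta}>0$ there.

The function $W$ is Lipschitz. It therefore has a negative derivative at points arbitrarily near the forward end of a component of $\{W>W_0\}$. Pair each such point with a nearest point of the inner boundary. At these pairs, $G_\alpha=WW'<0$ and $G_\beta=0$.

Along a subsequence, the pairs converge to a minimum of $G$. They eventually define struts and satisfy $G_{\beta\beta}>0$. Fix one such pair and decrease $\beta$ slightly. We obtain a strut with $G_\alpha<0$ and $G_\beta<0$, that is,
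$$o\cdot E(P)>0>o\cdot E(\hat P).$$

Apply Lemma 5. The vectors $X_0$ and $-X_{2j-1}$ point into the road at the respective ends. Choose $\psi_i>0$ to cancel their normal components. The two end loads are then positive multiples of $E$, so (G) applies. Moving the ends slightly into the road and lengthening the links slightly gives safe configurations arbitrarily near the chain. The chain has $O(1/L)$ vehicles.

*Case 2: $W$ is constant.* The map $P\mapsto\hat P=P+W_0\mathbf n(P)$ takes the outer boundary into the inner one. It has the smooth left inverse $\hat P\mapsto\hat P+W_0\mathbf n(\hat P)$, so it is a diffeomorphism. Thus $1-W_0\kappa_o\ne0$, where $\kappa_o$ is the curvature of the outer boundary. Also $W_0\kappa_o\le1$, since the open disk of radius $W_0$ about $\hat P$ avoids that boundary.

Distinct segments $[P,\hat P]$ are disjoint, since a crossing would give a shorter connection between the boundaries. They therefore fill the road, which has the form of Section 2 with $2a=W_0$. We have $E=T$ on both boundaries. By hypothesis, $\kappa$ is not constant.

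We first construct a closed curve from boundary arcs and struts. Define the *ratio* of a strut as
$$\frac{o\cdot E(P)}{o\cdot E(\hat P)}.$$
There is a point of the outer boundary at which $\kappa_o>0$ and $\kappa_o'>0$. Consider the chord of a short arc of length $l$ starting there. By Taylor expansion, both of its angles with the boundary are $\kappa_ol/2+O(l^2)$, and the final angle exceeds the initial one by $\kappa_o'l^2/6+O(l^3)$. For small $l$ it is therefore a strut with ratio $\Lambda_0>1$. Fix this chord.

Let $\theta>0$ be a small number, to be chosen below. There are finitely many components of $\{\kappa<0\}$ on which $\kappa$ reaches $-\theta$. Assign the union of their closures to the inner boundary, and the complementary arcs to the outer boundary. Then $\kappa\le0$ on the inner arcs, $\kappa>-\theta$ on the outer arcs, and $\kappa=0$ at the transitions.

Follow the assigned boundary, using the fixed chord in place of its arc. At each transition $x$, cross the road by the strut from $Z(x,\mp a)$ to $Z(x+\xi,\pm a)$, with $\xi>0$ small. By Lemma 1 with $p=1$, the two scalar products in its ratio are positive, and the ratio equals
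$$\frac{a^-}{a^+}\cdot\frac{1\mp a\kappa(x+\xi)}{1\pm a\kappa(x)}.$$
This tends to $1$ as $\xi\to0$. Fix $\xi$ so that the product of the ratios of all struts, including the chord, exceeds $\sqrt{\Lambda_0}$. We have obtained a simple closed piecewise smooth curve that turns by less than $\pi/2$ at each corner.

Now let $L\to0$. On each boundary arc, place points at successive distances $L$, starting at its beginning and continuing while they remain on the arc. Join successive arcs by the chains of Lemma 5. This gives a closed chain of $O(1/L)$ points.

Non-consecutive points of this chain are more than $L$ apart. Indeed, along any part of the chain of sufficiently small fixed length, the link directions lie in a sector of opening less than $2\pi/3$. Points $i\ge2$ links apart in such a part have distance greater than $iL/2$. Points farther apart along the chain have distance bounded below, since the limiting curve is simple.

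We next assign forces. Call each boundary link, and each chain from Lemma 5, a *piece*. The ratio of a piece is its tangential force component at the start divided by that at the end. This is $1+O(L^2)$ for a boundary link, and it tends to the ratio of the strut for the other pieces. For small $L$, the product $\Lambda$ of all these ratios is therefore bounded and at least $\sqrt{\Lambda_0}$.

Let $k$ be the number of boundary points of the chain. Then $k\to\infty$ and $k\le2\bar q\ell/L$ for small $L$. Define $\tau$ by $(1+\tau)^k=\Lambda$. Then $\tau\to0$ and
$$\tau\ge c_1L,\qquad c_1=\frac{\ln\Lambda_0}{4\bar q\ell},$$
where $c_1$ does not depend on $\theta$. Scale the forces of the pieces so that, at each boundary point, the outgoing tangential component is $1+\tau$ times the incoming one. The definition of $\tau$ makes this consistent around the chain. The interior loads remain in their cones.

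Consider a boundary point with incoming tangential component $f>0$. Let $\varphi_-$ be the signed angle of the incoming link towards the boundary, and $\varphi_+$ the signed angle of the outgoing link into the road. Then
$$X_i-X_{i-1}=\tau fE+f\big((1+\tau)\tan\varphi_++\tan\varphi_-\big)\mathbf n_i .$$
At the end of a strut, one angle is bounded below by a positive constant and the other is $O(L)$. The normal component is then positive. At all other boundary points, the sign conditions on $\kappa$ give $\varphi_\pm\ge-C\theta L$, where $C$ depends only on the road.

Let $\psi_i$ be the positive part of the normal component. The load then has tangential component at least $c_1Lf$, and normal component at most $C\theta Lf$ in absolute value. Choosing $\theta$ with $C\theta\tan\Theta<c_1$ puts every load in its cone, so (G) applies.

Finally, move the boundary points to parallel curves slightly inside the road, with a spacing slightly greater than $L$. Reconnect them using the deformations of Lemma 5. This gives safe configurations arbitrarily near the chain. Since safety is an open condition, the proof is complete. ◁

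## 6. Conclusions

The global guarantee for lane-free ring-roads depends on their circular shape. Every other smooth closed road admits gridlock at vanishing density for small vehicles with the Euclidean distance. On long non-circular roads of constant width, global cruise control first fails at one lane's worth of vehicles, and a smooth decentralized controller attains this threshold.

On these long roads the obstruction is confined to very few initial states. With suitable gains, the same controller converges from all but a superexponentially small fraction of them at every density below close packing. The corresponding questions under prescribed bounds on acceleration and steering are not treated here.
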